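# Level compressibility in a critical random matrix ensemble: The effect of a shifted band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether critical level statistics are fixed by the density of states and the amplitude of the power-law tail. For unitary evolution operators the answer is negative. We study a circular version of the Moshe–Neuberger–Shapiro model. It is the evolution operator of a power-law banded Hamiltonian noise on $N$ fluctuating sites, multiplied by random phases and by a shift through $k$ sites. For every fixed $k\ge0$ and every coupling $g$ we find all level correlation functions at $N\to\infty$. The compressibility $\chi_k(g)$ is explicit and strictly decreasing in $k$. For $k\ge1$ it equals $(\pi^2g^2+k^2/g^2)^{-1}$ up to a relative error $O(k^{-2})$, uniformly in $g$, so it is nearly symmetric under $g\to k/(\pi g)$. For an exactly ordered array of sites we do not obtain $\chi$. There we prove that, at small $g$, a shift by one site reduces the variance of the level spacings from at least a constant to $O(g^2)$.

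## I. Introduction

### A. Critical power-law banded matrices and the MNS model

Hermitian matrices with independent entries whose variance falls off as the inverse square of the distance from the diagonal are a standard model of the Anderson transition point [1]. These critical power-law banded random matrices (PLBRM) have a solvable relative, due to Moshe, Neuberger and Shapiro (MNS) [2]:

$$
P(H,U)\propto\exp\Big(-{\rm Tr}\,H^2-\Big(\frac N{2\pi b}\Big)^2{\rm Tr}\,[U,H][U,H]^\dagger\Big). \tag{1}
$$

In the eigenbasis of the unitary matrix $U$, the matrix $H$ is a PLBRM whose sites are the eigenphases of $U$ [3]. Equidistant phases give the usual PLBRM. Integrating over $U$ turns the levels of $H$ into free fermions at finite temperature. The corresponding bulk limit is proved in Refs. [4, 5].

### B. Level compressibility and small distances

Let $\Sigma_2(\bar n)$ be the variance of the number of levels in a window holding $\bar n$ levels on average. The compressibility is $\chi=\lim_{\bar n\to\infty}d\Sigma_2/d\bar n$, with the limit $N\to\infty$ taken first. For the PLBRM of the unitary class, Kravtsov, Yevtushenko and Cuevas [6] obtained

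$$
\chi=1-\sqrt2\,\pi b+\Big(\frac8{\sqrt3}-4\Big)(\pi b)^2+O(b^3). \tag{2}
$$

They noticed that both coefficients come entirely from large distances. They also suggested that $\chi(b)$ and $\chi(1/b)$ might be related.

The first observation suggests that critical statistics depend on a single coupling: the tail amplitude times the density of states. Evolution operators with the same tail have been studied numerically [7], and a recent sigma-model analysis of a singular kicked rotor recovers the PLBRM theory once the coupling is matched [8].

### C. Formulation of the problem

An evolution operator can be multiplied by the cyclic shift $S$, $Se_a=e_{a+1}$. This moves its band off the diagonal by one site. The tail is unchanged, and so is the density of states, which random phases keep uniform. Does $\chi$ notice?

To answer this we replace $H$ in Eq. (1) by a unitary matrix $V$. Put $\omega=e^{2\pi i/N}$ and $t=(2\pi g/N)^2$. Let $\mathcal W$ be the heat kernel on $SU(N)$ at time $t$, for the generator $\frac12\Delta$ and the norm $|X|^2={\rm Tr}\,X^\dagger X$. For an integer $k\ge0$, consider pairs in $U(N)\times U(N)$ with the law

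$$
P_k(U,V)\propto\mathcal W(\Omega)\,dU\,dV,\qquad \Omega=\omega^{-k}\,UVU^{-1}V^{-1}. \tag{3}
$$

Near the identity $\mathcal W$ behaves as $e^{-|\Omega-1|^2/2t}$, and $|\Omega-1|=|UV-\omega^kVU|$. Thus $k=0$ is the circular analogue of Eq. (1). Negative $k$ gives the complex conjugate ensemble. We write eigenvalues as $\omega^x$, so that the mean spacing of the levels $x$ is one.

We show in Sec. II that, in the eigenbasis of $U$,

$$
V=Q\,S^kD. \tag{4}
$$

Here $D$ is diagonal with independent uniform phases. The matrix $Q$ is the evolution over $0\le\tau\le1$ generated by a Hermitian white noise. Given the site trajectories $x_a(\tau)$, this noise has independent Gaussian entries, with $dH_{aa}=0$ and

$$
\langle|dH_{ac}|^2\rangle=\frac{g^2\,d\tau}{(N/\pi)^2\sin^2\big(\pi[x_a(\tau)-x_c(\tau)]/N\big)}. \tag{5}
$$

This is the critical PLBRM profile, with the same amplitude $g$ for every $k$.

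To state the results, define

$$
w(\varepsilon)=\frac1{4\cosh^2(\varepsilon/2)},\qquad q(\varepsilon)+i\kappa(\varepsilon)=\frac{\sqrt{2(\varepsilon+i\pi k)}}{g},\qquad q,\kappa\ge0. \tag{6}
$$

**Theorem 1.** *Fix $g>0$ and $k\ge0$. Let*

$$
K(x)=\int_{-\infty}^\infty d\varepsilon\;w(\varepsilon-\mu)\,e^{-\kappa(\varepsilon)x}\,\frac{\sin q(\varepsilon)x}{\pi x}, \tag{7}
$$

*where $\mu$ is the unique real number with $K(0)=1$. As $N\to\infty$, the correlation functions of the levels of $V$ converge locally uniformly to $\det[K(x_a-x_c)]$. If the site trajectories are drawn once and frozen, the conditional average of any bounded continuous local observable converges in probability to its average in this determinantal process.*

**Theorem 2.** *Let $\Phi(z)=\int w(\varepsilon)\sqrt{z+\varepsilon}\,d\varepsilon$ for ${\rm Im}\,z\ge0$. The compressibility of this process is*

$$
\chi_k(g)=\frac{{\rm Re}\,\Phi'(\mu+i\pi k)}{{\rm Re}\,\Phi(\mu+i\pi k)},\qquad g=\frac{\sqrt2}\pi\,{\rm Re}\,\Phi(\mu+i\pi k). \tag{8}
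$$

*(a) For every $g>0$ we have $1>\chi_0(g)>\chi_1(g)>\chi_2(g)>\dots>0$.*

*(b) For all $k\ge1$ and $g>0$, with an absolute implied constant,*

$$
\chi_k(g)=\chi^\circ\big[1+O\big((\chi^\circ)^2\big)\big],\qquad \chi^\circ=\frac1{\pi^2g^2+k^2/g^2}\le\frac1{2\pi k}. \tag{9}
$$

*(c) For fixed $k\ge1$ and $g\to0$, the process converges in distribution to the unfolded spectrum of a $k\times k$ Haar unitary matrix, repeated with period $k$.*

In these two theorems the short-distance arrangement of the sites depends on $k$. To isolate the effect of the shift, we also freeze $U$ at the ordered array $U^\circ={\rm diag}(\omega^a)$. Since $S^kU^\circ S^{-k}=\omega^{-k}U^\circ$, the ensemble with index $k$ is then exactly $V_0S^k$, where $V_0$ is drawn from the ensemble with $k=0$. For a matrix with cyclically ordered levels $y_a$, put $\sigma^2=N^{-1}\sum_a(y_{a+1}-y_a-1)^2$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $U=U^\circ$ and every $0<g\le1/4$,*

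$$
\liminf_{N\to\infty}\langle\sigma^2(V_0)\rangle\ge c,\qquad\limsup_{N\to\infty}\langle\sigma^2(V_0S)\rangle\le Cg^2. \tag{10}
$$

Several ingredients are known. Equation (3) is two-dimensional Yang–Mills theory on a torus, whose reduction to free fermions is classical [9]. The twist $\omega^k$ is 't Hooft's flux, and it is the analogue of the Exel–Loring invariant of almost commuting unitaries [10].

At $k=0$, Eq. (7) is the finite-temperature sine kernel of Refs. [2, 4]. Fermi-type kernels for periodic path ensembles also appear in Borodin's work [11]. Fixing the particle number or the winding by a contour integral is a device from Refs. [5, 12], where the winding is studied for bridges with a common starting point.

A shift multiplied by random phases also occurs at integer couplings of the Ruijsenaars–Schneider ensemble [13]. Near those points $\chi$ has a $k^{-2}$ dependence, as in Eq. (9), but that ensemble has no independent off-diagonal disorder. We have not found the kernels (7) with $k\ge1$, or their compressibilities, in the literature.

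Section II derives Eq. (4) and the joint density of the levels. Section III proves Theorem 1 and Sec. IV proves Theorem 2. The ordered array is treated in Sec. V, using a heat-kernel inequality from the Appendix. The letter $C$ denotes absolute constants.

## II. The ensemble as a banded evolution operator

The substitution $(U,V)\to(V,U^{-1})$ only conjugates $\Omega$. Hence $U$ and $V$ have the same law.

### A. Sites, noise and shift

We use Dyson's description of Brownian motion on the group [14]. Let $B_\tau$, $0\le\tau\le1$, be Brownian motion on $SU(N)$ run for total time $t$, and let $U_0$ be diagonal with simple spectrum. Then:

- The levels of $B_\tau U_0$ are independent Brownian motions of variance $g^2\tau$, with their centre of mass fixed, conditioned never to collide on the circle. The conditioning is the Doob transform by the modulus $|\Delta|$ of the Vandermonde determinant.
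- Given these trajectories, the eigenvector matrix solves the Stratonovich equation $dQ=iQ\circ dH$, with the noise (5).

Fix $U={\rm diag}(\omega^{x_a})$, with $x_a$ increasing and $x_{a+N}=x_a+N$. The heat kernel is invariant under inversion, and $\Omega^{-1}=(VUV^{-1})(\omega^{-k}U)^{-1}$. So, given $U$, the matrix $VUV^{-1}$ is the endpoint of the Brownian motion started at $U_0=\omega^{-k}U$ and conditioned to end with the spectrum of $U$.

This conditioning affects only the level trajectories. They start at $x_a-k$, keep their order and conserve their sum. They must therefore end at $x_{a-k}$, which gives

$$
VUV^{-1}=Q\,S^kUS^{-k}\,Q^{-1}.
$$

The weight (3) is unchanged when $V$ is multiplied on the right by a diagonal unitary matrix. This proves Eq. (4).

Put $J_x(V)=|\Delta(U)|^2\,\mathcal W(\Omega)$. By Weyl's formula, $\int J_x\,dV$ is proportional to the density of the levels of $U$. The Vandermonde factors in the Doob transform cancel because the initial and final spectra differ by a rotation. Hence

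$$
\int J_x(V)\,dV=c_{N,g}\,\mathcal P_k(x),\qquad
\mathcal P_k(x)=\exp\Big(-\frac1{2g^2}\sum_a(x_a-x_{a-k}-k)^2\Big)\,\Pi_k(x). \tag{11}
$$

Here $\Pi_k(x)$ is the probability that $N$ independent Brownian bridges from $x_a-k$ to $x_{a-k}$ do not collide.

By the Chapman–Kolmogorov equation, after averaging over $U$ the sites have the same law at every $\tau$, up to a common rotation. That law is also the law of the levels of $V$. Theorem 1 will thus show that the sites have unit density, so that the tail of Eq. (5) is $g^2/(a-c)^2$ for every $k$.

### B. Momentum representation

Label the irreducible representations $\lambda$ of $SU(N)$ by integers $\ell_1>\dots>\ell_N$, modulo a common shift, and let $\bar\ell$ be their mean. We use three standard facts:

- $\mathcal W\propto\sum_\lambda d_\lambda\,e^{-t\sum_j(\ell_j-\bar\ell)^2/2}\,\chi_\lambda$.
- $\int\chi_\lambda(UVU^{-1}V^{-1})\,dV=|\chi_\lambda(U)|^2/d_\lambda$.
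- The central element $\omega^{-k}$ acts as $s^{N-1}e^{-2\pi ik\bar\ell}$, where $s=(-1)^k$.

A Gaussian integral gives, with a positive constant independent of $\ell$,

$$
e^{-2\pi ik\bar\ell}\,e^{-t\sum_j(\ell_j-\bar\ell)^2/2}\propto\int_{\mathbb R}d\alpha\;e^{2\pi ik\alpha}\,e^{-t\sum_j(\ell_j+\alpha)^2/2}.
$$

We absorb the integer part of $\alpha$ into the common shift of $\ell$ and set $M_\alpha=\frac{2\pi}N(\mathbb Z+\alpha)$. Weyl's character formula then gives

$$
\mathcal P_k(x)\propto\int_0^1d\alpha\,e^{2\pi ik\alpha}\sum_{A\subset M_\alpha,\;|A|=N}\ \prod_{p\in A}e^{-g^2p^2/2}\;\big|\det(e^{ipx_a})_{p\in A}\big|^2. \tag{12}
$$

## III. Level correlations

Each squared determinant in Eq. (12) defines a determinantal process with kernel $N^{-1}\sum_{p\in A}e^{ipx}$. Introduce $\zeta=\mu+i\varphi$, with $\mu$ real and arbitrary for now, and

$$
G(p)=1+s\,e^{\zeta-g^2p^2/2},\qquad f=1-\frac1G,\qquad K_N(x)=\frac1N\sum_{p\in M_\alpha}e^{ipx}f(p).
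$$

Extracting the coefficient of $e^{N\zeta}$, we find that the $m$-point function equals $I_m/I_0$, where

$$
I_m=\int_0^1d\alpha\int_{-\pi}^\pi d\varphi\;e^{2\pi ik\alpha-N\zeta}\prod_{p\in M_\alpha}G(p)\;\det\big[K_N(x_a-x_c)\big]_{a,c\le m}. \tag{13}
$$

By the Cauchy–Binet formula, the last two factors together equal

$$
N^{-m}\sum_{B\subset M_\alpha,\,|B|=m}\det(e^{ipx_a})_{p\in B}\,\det(e^{-ipx_a})_{p\in B}\prod_{p\in B}(G-1)\prod_{p\notin B}G. \tag{14}
$$

This expression is entire and 1-periodic in $\alpha$. We may therefore give $\alpha$ an imaginary part, which places $M_\alpha$ on any horizontal line.

### A. Choice of the contour

We take the line $\Gamma=\{{\rm Im}\,p=\kappa_0\}$, with $\kappa_0=\kappa(\mu)$ for $k\ge1$ and $\kappa_0=0$ for $k=0$. The zeros of $G$ are given by

$$
g^2p^2/2=\mu+iv,\qquad v=\varphi+\pi j,\qquad j\equiv k+1\pmod2 .
$$

They satisfy $|{\rm Im}\,p|=g^{-1}(|\mu+iv|-\mu)^{1/2}$, which increases strictly with $|v|$.

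Let $|\varphi|<\pi$. Then $|v|<\pi k$ for the $k$ values of $j$ with $|j|\le k-1$, and $|v|>\pi k$ for all the others. So $G$ has no zeros on $\Gamma$, and exactly $2k$ zeros in the strip $|{\rm Im}\,p|<\kappa_0$. Since $G$ is even, the argument principle shows that $\ln G$ changes by $-2\pi ik$ along $\Gamma$.

On each half-line $u<0$ and $u>0$, let $L(u)$ be the branch of $\ln G(u+i\kappa_0)$ that vanishes at infinity. It jumps by $2\pi ik$ at $u=0$. For $\alpha=\alpha'+iN\kappa_0/2\pi$ with $0<\alpha'<1$, the Euler–Maclaurin formula gives

$$
\sum_{\ell\in\mathbb Z}L\Big(\frac{2\pi(\ell+\alpha')}N\Big)=\frac N{2\pi}\int L\,du+2\pi ik\Big(\frac12-\alpha'\Big)+O(1/N).
$$

The jump cancels the oscillating factor in Eq. (13). Uniformly in $\alpha'$ and in $|\varphi|\le\pi/2$,

$$
e^{2\pi ik\alpha}\prod_{p\in M_\alpha}G(p)=s\,e^{NP(\zeta)+O(1/N)},\qquad P(\zeta)=-k\kappa_0+\frac1{2\pi}\int L\,du. \tag{15}
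$$

In the same range, the Riemann sums $K_N(x)$ converge uniformly for bounded $x$ to

$$
K(x;\zeta)=\frac1{2\pi}\int_\Gamma e^{ipx}f(p)\,dp. \tag{16}
$$

Differentiating under the integral sign gives $P'(\zeta)=K(0;\zeta)$.

### B. Reduction to a positive Fermi weight

On $\Gamma$ the function $f$ is complex. However, for $k\ge1$ it is an ordinary Fermi function on the two hyperbolic arcs $p=\pm q(\varepsilon)+i\kappa(\varepsilon)$. There $g^2p^2/2=\varepsilon\pm i\pi k$, so that $f=1/(1+e^{\varepsilon-\zeta})$.

Integrate Eq. (16) by parts, and deform $\Gamma$ into these arcs, which meet at $i\infty$. The arcs cross $\Gamma$ at $\varepsilon=\mu$. The two outer parts of $\Gamma$ move down through regions where ${\rm Re}(g^2p^2/2)>\mu$. The middle part moves up through a region where ${\rm Re}(g^2p^2/2)<\mu$.

All poles of $f$ have ${\rm Re}(g^2p^2/2)=\mu$, so none is crossed. Also, $f'$ has Gaussian decay in all three regions. On each arc $df=-w(\varepsilon-\zeta)\,d\varepsilon$, and the two arcs are traversed in opposite directions of $\varepsilon$. We obtain

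$$
K(x;\zeta)=\int d\varepsilon\;w(\varepsilon-\zeta)\,e^{-\kappa(\varepsilon)x}\,\frac{\sin q(\varepsilon)x}{\pi x}. \tag{17}
$$

For $k=0$ the same formula follows with no deformation, since $q=0$ for $\varepsilon<0$.

The function $q$ is nondecreasing, from $0$ to $\infty$. Setting $x=0$ gives

$$
\nu(\zeta)\equiv K(0;\zeta)=\frac1\pi\int w(\varepsilon-\zeta)\,q(\varepsilon)\,d\varepsilon=\frac1\pi\int\frac{dq(\varepsilon)}{1+e^{\varepsilon-\zeta}}. \tag{18}
$$

This is the density of an ideal Fermi gas with the positive density of states $dq/\pi$. In particular $\nu'(\mu)>0$, and there is exactly one $\mu$ with $\nu(\mu)=1$. We fix this value from now on. Integrating $P'=\nu$ gives

$$
{\rm Re}\,[P(\mu+i\varphi)-P(\mu)]=\frac1\pi\int dq(\varepsilon)\,\ln\frac{|1+e^{\mu+i\varphi-\varepsilon}|}{1+e^{\mu-\varepsilon}}. \tag{19}
$$

The right-hand side decreases strictly with $|\varphi|$.

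### C. The limit $N\to\infty$

First we discard the range $\varphi_0\le|\varphi|\le\pi$, for any fixed $\varphi_0>0$. We have ${\rm Re}\,P=-k\kappa_0+\frac1{2\pi}\int\ln|G|\,du$. This stays continuous up to $\varphi=\pm\pi$, because zeros that reach $\Gamma$ produce only integrable logarithmic singularities.

Let $P_\delta$ be the same expression with $|G|$ replaced by $\max(|G|,\delta)$. It decreases to ${\rm Re}\,P$ as $\delta\to0$, uniformly in $\varphi$ by Dini's theorem. By Eq. (19), for small $\delta$ we have $P_\delta\le{\rm Re}\,P(\mu)-\delta'$ on this range, with $\delta'>0$.

In Eq. (14), the product of the two determinants is at most $(m!)^2$ in modulus. The sum $N^{-1}\sum_p|G-1|$ is bounded. Restoring the $m$ missing factors of the last product costs at most $\delta^{-m}$. The integrand of Eq. (13) is therefore $O(e^{N(P_\delta-\mu)})$, which is exponentially smaller than its value near $\varphi=0$.

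For $|\varphi|\le\varphi_0$ we use Eqs. (15) and (16). Since $\nu(\mu)=1$,

$$
P(\zeta)-\zeta=P(\mu)-\mu-\tfrac12\nu'(\mu)\varphi^2+O(\varphi^3).
$$

The substitution $\varphi\to\varphi/\sqrt N$ and dominated convergence give $I_m/I_0\to\det[K(x_a-x_c;\mu)]$, locally uniformly.

By Eq. (16), $e^{\kappa_0x}K(x)$ is the Fourier transform of a function that is analytic in a strip and has Gaussian decay there. It therefore decays exponentially in both directions. The factor $e^{\kappa_0x}$ does not change the determinants.

Hadamard's inequality now shows that the correlation functions determine a unique point process, which is the limit in distribution of the levels. The decay of the kernel makes this process mixing.

### D. Frozen sites

Let $F$ be a bounded continuous local observable, and let $F_\infty$ be its mean in the limit process. Denote by $\bar F_\ell$ the average of its translates over a window of length $\ell$.

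Given the trajectories, the law of $V=QS^kD$ is invariant under $V\to e^{i\theta}V$. So $F$ and $\bar F_N$ have the same conditional mean. Moreover, $\bar F_N$ is an average of translates of $\bar F_\ell$. Hence

$$
\big\langle\,\big|\langle F\mid\text{trajectories}\rangle-F_\infty\big|\,\big\rangle\le\big\langle|\bar F_\ell-F_\infty|\big\rangle .
$$

The right-hand side vanishes when $N\to\infty$ and then $\ell\to\infty$, by mixing. This completes the proof of Theorem 1.

## IV. Level compressibility

### A. The exact expression

For the limit process, $d\Sigma_2/d\bar n=1-\int_{-\bar n}^{\bar n}K(x)K(-x)\,dx$. Parseval's identity on $\Gamma$ and the relation $\partial_\zeta f=f(1-f)$ give

$$
\chi=\frac1{2\pi}\int_\Gamma f(1-f)\,dp=\nu'(\mu)>0 .
$$

By Eq. (18), $\nu(\mu)=\frac{\sqrt2}{\pi g}\,{\rm Re}\,\Phi(\mu+i\pi k)$. Together with $\nu=1$, this proves Eq. (8).

At $k=0$ we recover the MNS ratio $\chi_0={\rm Li}_{-1/2}(-e^\mu)/{\rm Li}_{1/2}(-e^\mu)$, with $\sqrt{2\pi}\,g=-{\rm Li}_{1/2}(-e^\mu)$. Its expansion is

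$$
\chi_0=1-\sqrt\pi\,g+\Big(\frac4{\sqrt3}-2\Big)\pi g^2+O(g^3).
$$

This provides a check of our normalization. In our model, $g$ is $2\pi$ times the density of states per site times the tail amplitude. The PLBRM of Ref. [6] has density $\pi^{-1/2}$ at the band centre, to leading order, and amplitude $b/\sqrt2$. So it corresponds to $g=\sqrt{2\pi}\,b$, and with this value the expansion reproduces both coefficients of Eq. (2).

### B. Dependence on the shift

The function $\Phi'$ is analytic in the upper half-plane and takes values in the open fourth quadrant. It extends continuously to the real axis, where $\Phi'=A_+-iA_-$ with

$$
A_\pm(\mu)=\frac12\int_{\pm u>0}|u|^{-1/2}\,w(u-\mu)\,du .
$$

The derivative $\partial_\mu\ln w(u-\mu)=\tanh\frac{u-\mu}2$ increases with $u$. Hence $A_+'/A_+>A_-'/A_-$, and $\arg\Phi'$ is strictly increasing on the real axis.

Being bounded and harmonic, $\arg\Phi'$ is the Poisson integral of its boundary values. It follows that

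$$
{\rm Im}\,(\Phi''/\Phi')=\partial_\mu\arg\Phi'>0\qquad\text{for }{\rm Im}\,z>0 .
$$

At fixed $g$, the point $z=\mu+i\pi k$ lies on a level curve of ${\rm Re}\,\Phi$. Parametrize this curve by $v={\rm Im}\,z$. Then $dz/dv=i\overline{\Phi'}/{\rm Re}\,\Phi'$, and

$$
\frac d{dv}{\rm Re}\,\Phi'=-\frac{|\Phi'|^2}{{\rm Re}\,\Phi'}\;{\rm Im}\,\frac{\Phi''}{\Phi'}<0 .
$$

So $\chi_k(g)$ decreases strictly with $k$. Finally, $1-\chi_0=\int K^2dx>0$. This proves Theorem 2(a).

### C. Relation between weak and strong coupling

Let $k\ge1$. Put $r(\varepsilon)={\rm Re}\sqrt{\varepsilon+i\pi k}$ and $R(\varepsilon)=|\varepsilon+i\pi k|\ge\pi$. Then

$$
r'=\frac r{2R},\qquad|r''|\le\frac{Cr}{R^2},\qquad|r'''|\le\frac{Cr}{R^3}.
$$

A shift of the argument by $u$ changes $r$ by at most a factor $e^{|u|/2\pi}$, and $R$ by at most a factor $1+|u|/\pi$.

The weight $w$ is even and decays as $e^{-|u|}$. Taylor's formula at $\varepsilon=\mu$ therefore gives

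$$
{\rm Re}\,\Phi=r\,[1+O(R^{-2})],\qquad{\rm Re}\,\Phi'=\frac r{2R}\,[1+O(R^{-2})].
$$

The bounds on shifts also show that both brackets lie between absolute positive constants. Thus $\chi_k=(2R)^{-1}[1+O(R^{-2})]$ and $r=(\pi g/\sqrt2)[1+O(R^{-2})]$.

The imaginary part of the square root is $\pi k/2r$, so that

$$
2R=2r^2+\frac{\pi^2k^2}{2r^2}=\Big(\pi^2g^2+\frac{k^2}{g^2}\Big)\big[1+O(R^{-2})\big]. \tag{20}
$$

This proves Eq. (9). Since $\chi^\circ$ is invariant under $g\to k/(\pi g)$, we obtain, uniformly in $g$,

$$
\chi_k(g)=\chi_k\Big(\frac k{\pi g}\Big)\big[1+O(k^{-2})\big]. \tag{21}
$$

### D. Statistics at weak coupling

Fix $k\ge1$ and let $g\to0$. By Eq. (20), $R\to\infty$, while $r\to0$. So $\mu\to-\infty$, and $\kappa_1=\sqrt{-2\mu}/g$ satisfies $g^2\kappa_1\to k$.

Move $\Gamma$ down to the real axis in Eq. (16). We cross the $k$ poles

$$
p_j=i\kappa_1\sqrt{1+i\pi j/\mu},\qquad j=-k+1,\,-k+3,\,\dots,\,k-1,
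$$

where $f$ has residues $-1/(g^2p_j)$. On the real axis we expand $f$ in powers of $e^\mu$. With $\gamma_v$ the centred normal density of variance $v$, the result is

$$
e^{\kappa_1x}K(x)=\sum_j\frac{i\,e^{(ip_j+\kappa_1)x}}{g^2p_j}-\sum_{n\ge1}(-s)^n\,\gamma_{ng^2}(x-ng^2\kappa_1). \tag{22}
$$

As $g\to0$ we have $p_j-i\kappa_1\to\pi j/k$, and the second sum vanishes locally uniformly for $x<k$. So, for $|x|<k$, the right-hand side tends to

$$
\frac{\sin\pi x}{k\sin(\pi x/k)} .
$$

This is the kernel of a $k\times k$ Haar unitary matrix, and it has rank $k$.

Any limit point of the process therefore has at most $k$ levels in an open interval of length $k$. The mean number is $k$, so there are exactly $k$ almost surely. The limit is thus periodic, and its law within one period has just been identified. This proves Theorem 2(c).

## V. The ordered array of phases

Let $U=U^\circ$, so that $x^\circ_a=a$, and let $g\le1/4$. The bridges in Eq. (11) now start and end at the same points. They cannot collide if each stays within $1/2$ of its starting point, so

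$$
\mathcal P_k(x^\circ)\ge e^{-CN}. \tag{23}
$$

We compare the ordered array with slightly displaced ones. Put $\eta(V)=N^{-1}\sum_{a\ne c}|V_{ac}|^2$. The Appendix shows that, for $|\xi_a|\le h\le1/4$,

$$
J_{x^\circ}(V)\le e^{CN(1+h^2\bar\eta/g^2)}\,\big[J_{x^\circ+\xi}(V)+J_{x^\circ-\xi}(V)\big]. \tag{24}
$$

This holds for every $V$ and $k$ with $\bar\eta=1$. For $k=0$ it holds with any $\bar\eta\ge\eta(V)$. Let $E$ be the set of matrices $V$ for which the chosen $\bar\eta$ is allowed.

Average Eq. (24) over $\xi\in[-h,h]^N$, and enlarge the integral to all configurations of sites. Then multiply by a nonnegative function $F$ of the levels of $V$ and integrate over $V$. Using the symmetry between $U$ and $V$, together with Eqs. (11) and (23), we get

$$
\langle F\,1_E\rangle_{U=U^\circ}\le h^{-N}e^{CN(1+h^2\bar\eta/g^2)}\int\mathcal P_k(y)\,F(y)\,dy. \tag{25}
$$

The last integral runs over unordered configurations on the circle. For a rotation-invariant integrand it reduces to an integral over $N-1$ consecutive spacings.

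### A. Shifted band

For $k=1$, Eq. (11) gives $\mathcal P_1\le e^{-N\sigma^2/2g^2}$. Take $h=g$, $\bar\eta=1$ and $F=e^{N\sigma^2/4g^2}$. The integral in Eq. (25) is at most $(2\sqrt\pi g)^{N-1}$. Hence

$$
\big\langle e^{N\sigma^2/4g^2}\big\rangle\le C^N/g .
$$

Jensen's inequality gives the second bound in Eq. (10).

### B. Unshifted band

We first show that $\langle\eta(V_0)\rangle\le Cg^2$. We may take the trajectories in Eq. (5) to be independent bridges conditioned not to collide, because a common displacement does not affect the noise.

Let $u_a=\max_\tau|x_a(\tau)-a|$. A free bridge has $\langle e^{u_a^2/g^2}\rangle\le C$. By Eq. (23), the conditioned bridges satisfy $\langle\exp\sum_au_a^2/g^2\rangle\le C^N$. Jensen's inequality and cyclic symmetry then give $\langle u_a^2\rangle\le Cg^2$.

Fix $a$, and write $|a-c|$ for the distance along the circle. By Chebyshev's inequality, outside an event of probability $Cg^2$ we have $u_a\le1/4$, and $u_c\le|a-c|/4$ for all $c\ne a$. Then all distances from site $a$ are at least half their initial values, and

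$$
v_a\equiv\sum_{c\ne a}\int_0^1\langle|dH_{ac}|^2\rangle\le Cg^2 .
$$

Given the trajectories, Itô's formula yields $\langle Q_{aa}\rangle=e^{-v_a/2}$. Hence $1-\langle|Q_{aa}|^2\rangle\le\min(1,v_a)$. Averaging over the trajectories gives $\langle\eta(V_0)\rangle\le Cg^2$.

By Markov's inequality we can choose $\bar\eta=Cg^2$ so that $E$ has probability at least $1/2$. Take $h=1/4$, and let $F$ be the indicator of $\sigma^2\le2c$.

Since $\mathcal P_0\le1$, the integral in Eq. (25) is at most the volume of an $(N-1)$-dimensional ball of radius $\sqrt{2cN}$. This volume is at most $(C\sqrt c)^{N-1}$. For a small absolute constant $c$, the right-hand side of Eq. (25) therefore tends to zero.

So $\sigma^2>2c$ with probability at least $1/2-o(1)$. This gives the first bound in Eq. (10) and completes the proof of Theorem 3.

## VI. Conclusions and discussion

For critical evolution operators of the unitary class, the tail amplitude and the density of states do not determine the level statistics. An integer is needed as well: the displacement $k$ of the band. In the ensemble (3), each $k\ge0$ has its own determinantal statistics at every coupling, and the compressibility alone distinguishes them.

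This does not conflict with Ref. [6]. The virial expansion starts from a diagonal matrix and so describes the sector $k=0$, where Eq. (8) agrees with Eq. (2). For $k\ge1$ the weak-coupling limit is a periodic spectrum instead of the Poisson one. The compressibility then vanishes at both weak and strong coupling. Equation (21) relates the two sides, in the spirit of the relation suggested in Ref. [6], and it becomes exact as $k\to\infty$.

Our results have two limitations. They concern unitary matrices, and we have not solved the Hermitian PLBRM. Also, Eq. (8) is proved for the fluctuating sites of the ensemble (3), while for the ordered array we have only Theorem 3. We expect Eq. (8) to hold for that array too. Proving this remains open, and any proof that small distances are irrelevant will have to keep track of $k$.

## Appendix: Displacing the sites in the heat kernel

We use Hamilton's matrix Harnack inequality [15]. On a compact manifold with nonnegative sectional curvature and parallel Ricci tensor, a positive solution of $\partial_t\mathcal W=\frac12\Delta\mathcal W$ satisfies ${\rm Hess}\,\ln\mathcal W\ge-1/t$. The group $SU(N)$ meets these assumptions.

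The function $\Psi=\ln\mathcal W$ is maximal at the identity, as the character expansion shows. Let $d$ be the geodesic distance from the identity to $\Omega$. Applying Hamilton's bound along a minimal geodesic gives $\Psi(1)-\Psi(\Omega)\le d^2/2t$. Applying it along the geodesic leaving $\Omega$ in the direction of the gradient gives $t|\nabla\Psi|^2/2\le\Psi(1)-\Psi(\Omega)$. Hence

$$
|\nabla\Psi(\Omega)|\le d/t .
$$

Put $X=2\pi i\,{\rm diag}(\xi_a)/N$ and $Y=VXV^{-1}$. In operator norm, $\|X\|\le2\pi h/N$. Replacing $x^\circ$ by $x^\circ+u\xi$ changes $\Omega$ into $e^{uX}\Omega e^{-uY}$, which is conjugate to

$$
\gamma(u)=\Omega\,e^{-uY}e^{uX}.
$$

Since $\gamma^{-1}\gamma'=e^{-uX}(X-Y)e^{uX}$, this curve has speed $|X-Y|$ and covariant acceleration at most $2\|X\|\,|X-Y|$. Moreover,

$$
|X-Y|=|[X,V]|\le2\|X\|\sqrt{N\bar\eta},\qquad d\le2\pi\sqrt{N\bar\eta}.
$$

For $\bar\eta=1$, the second bound follows from the diameter of $SU(N)$. For $k=0$, write $U^\circ=e^{i\Theta}$ with $\Theta$ diagonal and $\|\Theta\|\le\pi$. The curve $e^{iu\Theta}Ve^{-iu\Theta}V^{-1}$, $0\le u\le1$, joins the identity to $\Omega$, and its length is $|[\Theta,V]|\le2\pi\sqrt{N\eta(V)}$.

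For $|u|\le1$ these bounds give

$$
(\Psi\circ\gamma)''\ge-\frac{|X-Y|^2+2\|X\|\,|X-Y|\,(d+|X-Y|)}t\ge-\frac{CNh^2\bar\eta}{g^2}.
$$

Therefore

$$
\mathcal W(\gamma(0))\le e^{CNh^2\bar\eta/g^2}\sqrt{\mathcal W(\gamma(1))\,\mathcal W(\gamma(-1))}.
$$

For the Vandermonde factors, the identity $\sin(A+B)\sin(A-B)=\sin^2A-\sin^2B$ gives

$$
\frac{|\Delta(x^\circ+\xi)|\,|\Delta(x^\circ-\xi)|}{|\Delta(x^\circ)|^2}=\prod_{a<c}\Big(1-\frac{\sin^2[\pi(\xi_a-\xi_c)/N]}{\sin^2[\pi(a-c)/N]}\Big)\ge\prod_{a<c}\Big(1-\frac{\pi^2}{16|a-c|^2}\Big)\ge e^{-CN}.
$$

Combining the last two inequalities, and bounding the geometric mean by the sum, proves Eq. (24).
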